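# On the Square-Root Speedup from Local Updates in Non-Convex Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents on a connected graph of diameter $D$ that seek a point where the gradient of their average non-convex loss has norm at most $\varepsilon$. Known worst-case bounds require order $\varepsilon^{-2}$ communication rounds, with or without local updates. We prove that local updates halve this exponent when the losses are in generic relative position. Take arbitrary nonnegative $L$-smooth losses with average initial value at most $\Delta$, and rotate them independently at random in a space of sufficiently large dimension. Then, on every graph, $D\sqrt{L\Delta/n}/\varepsilon$ rounds are necessary and sufficient up to logarithmic factors. No convexity, Hessian similarity or higher-order smoothness is assumed. With coefficients tuned to the unrotated losses, each agent evaluates only $O(L\Delta/\varepsilon^2)$ gradients, as in gradient descent. Without local updates, order $\varepsilon^{-2}$ rounds remain necessary in the same model.

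## I. Introduction

We study the problem

$$
\underset{x\in\mathbb R^m}{\text{minimize}}\quad f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\tag{1}
$$

where the smooth, possibly non-convex loss $f_i$ is accessible only to agent $i$. The agents communicate over a graph and must find $x$ with $\|\nabla f(x)\|\le\varepsilon$.

A common way to save communication is to take several local gradient steps between exchanges. Nguyen, Alghunaim, Yuan and Uribe [1] analyzed gradient tracking with such local updates (LU-GT). Their round complexity has order $\varepsilon^{-2}$ for any number of local steps, as do the deterministic bounds for related methods [2], [3]. They asked in which regimes local updates reduce communication, how many are useful, and how this depends on the topology. Their experiments suggested that sparse networks might gain nothing.

Existing positive answers rely on convexity or similarity. For strongly convex losses with condition number $\kappa$, Scaffnew uses about $\sqrt\kappa$ local steps per round to replace $\kappa$ rounds by $\sqrt\kappa$ [4]. When the local Hessians are close, local work can replace the smoothness constant by a similarity constant [5]–[7]. Performance estimation gives numerical evidence of gains for strongly convex gradient tracking, with saturation after two local steps [8].

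For non-convex losses there is a barrier. Zero-respecting methods need order $\varepsilon^{-2}$ rounds in the worst case, however much they compute locally [9], [10]. The hard instances distribute the links of a chain function [11] among the agents, so that each agent reveals exactly the direction that another is waiting for.

We show that this alignment is essential. We let an adversary choose every loss and randomize only their relative orientation. Our contributions are as follows.

- We construct a first-order method that uses $\tilde O(D\sqrt{L\Delta/n}/\varepsilon)$ rounds and $O(L\Delta/\varepsilon^2)$ gradients per agent. This is a non-convex counterpart of the square-root speedup in [4].
- We prove that this number of rounds is optimal up to logarithms on every graph, among all randomized algorithms with arbitrary messages.
- For every fixed network, we show that the optimal number of rounds with $T$ gradients per round is $\tilde\Theta\big(L\Delta/(T\varepsilon^2)+\sqrt{L\Delta}/\varepsilon\big)$. Thus sparse networks also gain an unbounded factor as $\varepsilon\to0$.

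Rotationally invariant models have been used for average-case analysis of quadratics [12] and for convex regression [13], [14]. We borrow Haar conditioning and orthogonalized iterates from the message passing literature [13], [15], [16]. Building a solution from orthogonal increments is familiar from spin glass optimization [17], [18], and our merging schedule is the binary counter of [19]. The new ingredient is a compression lemma. It shortens an arbitrarily long interaction to $\tilde O(1/\eta)$ stages, with relative distortion $O(\eta)$ and no additional gradient evaluations.

Section II states the model, the algorithm and the main results. Section III reduces a network execution to separate Gaussian processes. Section IV proves the upper bound, and Section V proves the lower bounds.

## II. Assumptions, Algorithm and Main Result

The graph is undirected and connected, with $n\ge2$ vertices and diameter $D$. A *Gaussian vector* always has law $\mathcal N(0,I_m/m)$. We write

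$$
N\triangleq\frac{L\Delta}{n\varepsilon^2}.
$$

**Assumption 1 (Smooth nonnegative shapes).** The functions $\varphi_1,\dots,\varphi_n:\mathbb R^m\to[0,\infty)$, called *shapes*, have $L$-Lipschitz gradients and satisfy $\frac1n\sum_i\varphi_i(0)\le\Delta$.

**Assumption 2 (Independent orientations).** The losses are $f_i(x)=\varphi_i(U_i^{\mathsf T}x)$, where $U_1,\dots,U_n$ are independent Haar orthogonal matrices.

Losses that are bounded below can be shifted to be nonnegative. Independent random losses with rotationally invariant laws satisfy Assumption 2 conditionally on their shapes. An example is $f_i(x)=\ell_i(A_ix,A_ix_i^\circ)$, with independent Gaussian data matrices $A_i$ and independent isotropic parameters $x_i^\circ$.

An algorithm with $t$ rounds and budget $T$ has local phases $0,\dots,t$, separated by $t$ exchanges. In a phase, agent $i$ evaluates $(f_i,\nabla f_i)$ at up to $T$ adaptively chosen points. In an exchange, it sends arbitrary messages to its neighbors. The algorithm *succeeds* if a designated agent outputs $x$ with $\|\nabla f(x)\|\le\varepsilon$. A *tuned* algorithm may depend on the shapes, but it learns about the rotations only through its queries.

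Our method executes a *script*. A script consists of $S$ stages, output coefficients $a=(a_{i,s})\in\mathbb R^{n\times S}$, and a finite list of instructions for each agent and stage. An instruction does one of three things:

- it draws a private Gaussian vector;
- it forms a linear combination of stored vectors, with fixed coefficients;
- it evaluates $\nabla f_i$ at a stored vector.

All agents evaluate the same number of gradients in a given stage.

> **Algorithm 1 (Scripted local updates)**
>
> For $s=1,\dots,S$:
> 1. Each agent $i$ executes its instructions for stage $s$, ending with a vector $p_{i,s}$.
> 2. The vectors $p_{1,s},\dots,p_{n,s}$ are *published*: they are relayed to all agents in $D$ rounds.
>
> Every agent outputs $x=\sum_{i,s}a_{i,s}p_{i,s}$.

**Theorem 1 (Square-root speedup).** Let $N\ge1$ and $\tau\in(0,1)$. There are an integer $m_0$ and a finite list of scripts, depending only on $(n,L,\Delta,\varepsilon,\tau)$, with the following properties. Each script uses at most $8L\Delta/\varepsilon^2$ gradients per agent and at most

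$$
S_*=C\sqrt N\,\log^3(L\Delta/\varepsilon^2)
$$

stages, where $C$ is an absolute constant. Whenever $m\ge m_0$ and Assumptions 1 and 2 hold, one of the scripts, determined by the shapes alone, succeeds with probability at least $1-\tau$. Consequently, this success probability is attained:

1. for every $T\ge1$, by a tuned algorithm using at most $\dfrac{8L\Delta}{T\varepsilon^2}+DS_*$ rounds;
2. for some $T$ independent of $m$, by an algorithm that does not know the shapes and uses at most $D(S_*+1)$ rounds.

**Theorem 2 (Lower bounds).** Fix any connected graph and any $L,\Delta,\varepsilon,t,T$. The following statements hold for all tuned randomized algorithms under Assumptions 1 and 2.

1. If $t<D(\sqrt N/6-1)$, there are convex quadratic shapes on which the success probability tends to zero as $m\to\infty$.
2. If $(t+1)T+1\le c_0N$, where $c_0>0$ is an absolute constant, there are shapes on which the success probability is at most $1/2$ for all large $m$.

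**Remark 1.** For $N$ above an absolute constant, the optimal number of rounds $t^\star(T)$ for tuned algorithms, at success probability $2/3$ and in large dimension, satisfies

$$
\Omega\Big(D\sqrt N+\frac NT\Big)\le t^\star(T)\le\tilde O\Big(D\sqrt N+\frac{nN}T\Big).
$$

Up to logarithms, local updates therefore stop helping at a budget between $\sqrt N/D$ and $n\sqrt N/D$. A larger diameter makes them saturate earlier. On every fixed graph, however, they reduce the number of rounds from $\Theta(\varepsilon^{-2})$ to $\tilde\Theta(\varepsilon^{-1})$.

## III. Preliminaries

**Intuition.** Suppose that each published vector is orthogonal to all earlier ones. In its own coordinates, an agent then sees the other agents' vectors as independent Gaussian noise. The output involves this noise only through one weighted sum. An agent can therefore cut one large incoming vector into many small synthetic messages and run many local steps on them.

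How far the agent can run ahead is limited by the variance it has received. We amplify early publications slightly and damp late ones, which gives every agent a surplus of variance. The surplus compounds, and a long interaction finishes in few stages.

**Conventions.** Fix $n,L,\Delta,\varepsilon$ and a sequence of shapes with $m\to\infty$. Scripts do not depend on $m$. Limits are in probability, and $y\approx y'$ means $\|y-y'\|\to0$. If $y$ is bounded in probability and independent of a Gaussian vector $g$, then $\langle y,g\rangle\approx0$.

Nonnegativity and smoothness give $\|\nabla\varphi_i\|^2\le2L\varphi_i$. Substituting this in the descent inequality gives

$$
\sqrt{\varphi_i(y')}\le\sqrt{\varphi_i(y)}+\sqrt{L/2}\,\|y'-y\|.\tag{2}
$$

It also gives $\|\nabla\varphi_i(0)\|^2\le2Ln\Delta$.

**Transformation of Algorithm 1.** The *ideal run* of agent $i$ executes its instructions with $\nabla\varphi_i$ in place of $\nabla f_i$, and with independent Gaussian vectors in place of the other agents' publications. For $e=(j,s)$, let $q^i_e$ be the vector that plays the role of $p_e$ in this run. It is computed by the agent if $j=i$ and is Gaussian otherwise. Set $X_i=\sum_ea_eq^i_e$.

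**Lemma 1.** If $y,y'$ are obtained from an ideal run by finitely many instructions, then $\langle y,y'\rangle$ and $\varphi_i(y)$ converge to constants along a subsequence.

*Proof.* The vectors $y,y'$ are Lipschitz functions of finitely many Gaussian vectors. Their Lipschitz constants and their norms at zero are bounded in $m$. By (2), the same holds for $\|y\pm y'\|$ and $\sqrt{\varphi_i(y)}$. These variables have bounded means, and their variances are $O(1/m)$ by the Gaussian Poincaré inequality. Choose a subsequence along which the means converge, and polarize. ∎

We pass to such subsequences without further comment, and do so only finitely many times.

A script is *admissible* if $\langle q_e^i,q_{e'}^i\rangle\to\mathbf 1\{e=e'\}$ for all $i,e,e'$. Its *value* is

$$
\Phi=\lim\frac1n\sum_i\varphi_i(X_i).
$$

The next lemma is the standard Haar conditioning argument [13].

**Lemma 2.** Suppose that a bounded number of adaptive products with $U$ and $U^{\mathsf T}$ have revealed a Haar matrix $U$ on a subspace $\mathcal W$, with image $\mathcal V$. Let $w\perp\mathcal W$ be a unit vector determined by the history. Then $Uw$ can be generated as a function of $\mathcal V$ and a fresh Gaussian vector $g$, with $Uw\approx g$. The symmetric statement holds for $U^{\mathsf T}v$ with $v\perp\mathcal V$.

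*Proof.* Multiplying $U$ on the left by an orthogonal map that fixes $\mathcal V$ pointwise preserves its law and all previous answers. Conditionally on the history, $U$ is therefore a uniform isometry from $\mathcal W^\perp$ to $\mathcal V^\perp$. We may generate $Uw$ by projecting $g$ onto $\mathcal V^\perp$ and normalizing. The removed component has mean square $\dim\mathcal V/m\to0$. ∎

By linearity, $Uw\approx g$ also holds if $\|w\|\to1$ and the projection of $w$ onto $\mathcal W$ tends to zero.

**Lemma 3.** The execution of an admissible script can be coupled with its ideal runs so that $U_i^{\mathsf T}p_e\approx q_e^i$ for all $i,e$. In particular, the publications are asymptotically orthonormal, $U_i^{\mathsf T}x\approx X_i$, and $f(x)\to\Phi$.

*Proof.* Generate each private Gaussian vector of agent $i$ as $U_i\xi$, with $\xi$ Gaussian and independent of the rotations. Multiply the agent's memory by $U_i^{\mathsf T}$. The result follows the same instructions with gradient $\nabla\varphi_i$, private vectors $\xi$, and received vectors $U_i^{\mathsf T}p_{j,s}$. In this description, $U_i$ is used only to publish and to receive.

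Assume the claim before stage $s$. The instructions are Lipschitz, so the vector that agent $i$ is about to multiply by $U_i$ is $\approx q^i_{i,s}$. By admissibility, it is asymptotically a unit vector orthogonal to the earlier vectors $U_i^{\mathsf T}p_e$. Those vectors are asymptotically orthonormal and span the revealed subspace.

Lemma 2 now shows that $p_{1,s},\dots,p_{n,s}$ are approximated by fresh independent Gaussian vectors. All publications through stage $s$ are thus asymptotically orthonormal. Apply Lemma 2 again to each $U_i^{\mathsf T}p_{j,s}$ with $j\ne i$, and take the resulting Gaussian vector as $q^i_{j,s}$. ∎

## IV. Analysis on Convergence of Algorithm 1

We build the script with two operations. Lemma 4 appends a gradient step. Lemma 6 compresses the last stages of a script, using a schedule supplied by Lemma 5.

**Lemma 4 (Descent).** For an admissible script with value $\Phi$, the norm $\|\nabla f(x)\|$ converges to a constant $\gamma$. If $\gamma\ge\varepsilon$, we can append one stage with one gradient evaluation per agent, and change the zero-padded output coefficients by a vector of norm $\varepsilon/L$, so that the new script is admissible and has value at most $\Phi-\varepsilon^2/(2L)$.

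*Proof.* Define

$$
\lambda_{i,e}=\lim\langle\nabla\varphi_i(X_i),q_e^i\rangle,\qquad
\rho_i=\lim\Big\|\nabla\varphi_i(X_i)-\sum_e\lambda_{i,e}q_e^i\Big\|.
$$

In the new stage, agent $i$ publishes $\rho_i^{-1}\big(\nabla f_i(x)-\sum_e\lambda_{i,e}p_e\big)$. If $\rho_i=0$, it publishes a fresh Gaussian vector instead.

In the ideal run, this publication is asymptotically a unit vector orthogonal to the earlier $q_e^i$. It is also independent of the Gaussian vectors received in the new stage. The extended script is therefore admissible, and Lemma 3 gives

$$
\nabla f_i(x)\approx\sum_e\lambda_{i,e}p_e+\rho_ip_{i,S+1}.
$$

Averaging yields $\nabla f(x)\approx\sum_ed_ep_e$ for a deterministic $d\in\mathbb R^{n\times(S+1)}$, so $\gamma=\|d\|$. Replace $a$ by $a-\varepsilon d/(L\gamma)$. By smoothness of $f$ and Lemma 3, the new value is at most

$$
\Phi-\frac{\varepsilon\gamma}{L}+\frac{\varepsilon^2}{2L}\le\Phi-\frac{\varepsilon^2}{2L}.\qquad∎
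$$

In the next lemma, $\delta_{i,k}$ represents the variance that agent $i$ contributes to the output in stage $k$. The quantity $B_i(k)$ is the variance it has received by the end of that stage.

**Lemma 5 (Schedule).** Let $\delta_{i,k}\ge0$, for $i\le n$ and $k\le J$, have sum $V>0$. Let $0<\eta\le1/2$, and set

$$
z=\frac{\eta^2V}{2n},\qquad b_{i,k}=\sum_{j\ne i}\delta_{j,k},\qquad B_i(k)=\sum_{l\le k}b_{i,l}.
$$

There are numbers $\theta_k,\omega_i\in[1-\eta,1+\eta]$ and indices $0=k_0<\dots<k_{J'}=J$, with $J'\le300\eta^{-1}\log(n/\eta)$, such that the quantities $B_i'(k)=\omega_i^{-1}\sum_{l\le k}\theta_lb_{i,l}$ satisfy

$$
\sum_{i,k}\theta_k\delta_{i,k}=V,\qquad B_i'(J)=B_i(J),\tag{3}
$$

$$
B_i(k_s-1)\le z+B_i'(k_{s-1})\quad\text{for all }i\text{ and }1\le s\le J'.\tag{4}
$$

*Proof.* **Weights.** Let $v_i=\sum_k\delta_{i,k}$. Define probability vectors

$$
\pi_k=\frac1V\sum_i\delta_{i,k},\qquad\pi^i_k=\frac{b_{i,k}}{V-v_i},
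$$

with $\pi^i=\pi$ if $v_i=V$. For a nonnegative vector $\nu$, let $M_\nu(k)=\sum_{l<k}\nu_l+\nu_k/2$. This is nondecreasing in $k$ and linear in $\nu$. Set

$$
\psi=M_\pi+\sum_j\frac{v_j}VM_{\pi^j},\qquad
\theta_k=1-\frac\eta2\big(\psi(k)-\mathbb E_\pi\psi\big),\qquad
\omega_i=\mathbb E_{\pi^i}\theta.
$$

Since $0\le\psi\le2$, the weights lie in the stated interval. Both identities in (3) follow from the definitions.

**Surplus.** We have $\pi=(1-v_i/V)\pi^i+\delta_{i,\cdot}/V$. Hence $\psi-M_{\pi^i}$ is nondecreasing for every $i$. Let $F=\sum_{l\le k}\pi_l^i$. Then $\sum_{l\le k}\pi_l^iM_{\pi^i}(l)=F^2/2$ and $\mathbb E_{\pi^i}M_{\pi^i}=1/2$. The average of a nondecreasing function over an initial segment is at most its overall average. Therefore

$$
\sum_{l\le k}\pi_l^i\big(\mathbb E_{\pi^i}\psi-\psi(l)\big)\ge\frac{F(1-F)}2\ge\frac{\min\{F,1-F\}}4.
$$

Multiply by $\eta B_i(J)/(2\omega_i)$ and use $\omega_i\le3/2$. With $\bar B_i(k)=B_i(J)-B_i(k)$ and $\beta=\eta/12$, we obtain

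$$
B_i'(k)\ge B_i(k)+\beta\min\{B_i(k),\bar B_i(k)\}.\tag{5}
$$

**Indices.** Let $k_s$ be the first $k>k_{s-1}$ such that $B_i(k)>z+B_i'(k_{s-1})$ for some $i$. If there is none, let $k_s=J$. Stop upon reaching $J$. Minimality and $B_i\le B_i'$ give (4).

By (5), for every $s<J'$ there is an agent $i$ satisfying at least one of

$$
B_i(k_s)+z\ge(1+\beta)\big(B_i(k_{s-1})+z\big),\tag{6}
$$

$$
\bar B_i(k_{s-1})+z\ge(1+\beta)\big(\bar B_i(k_s)+z\big).\tag{7}
$$

**Counting.** The agent in (6) may vary with $s$, so we use one potential for all agents. Define

$$
c_j(k)=\frac z{n-1}+\sum_{l\le k}\delta_{j,l},\qquad
\hat c_i=\sum_{j\ne i}c_j=B_i+z,\qquad
\Pi=\sum_{j<l}c_jc_l.
$$

For $i\ne j$, every term of $\Pi$ occurs in the expansion of $\hat c_i\hat c_j$. Thus $\Pi\le\hat c_i\hat c_j$. If $c$ increases by a nonnegative vector $d$, then $\Pi$ increases by at least

$$
\sum_{j\ne i}\hat c_jd_j\ge\frac{\Pi}{\hat c_i}\sum_{j\ne i}d_j.
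$$

Each occurrence of (6) consequently multiplies $\Pi$ by at least $1+\beta$.

The potential is nondecreasing and lies between $z^2/2$ and $(V+2z)^2/2$. So (6) occurs for at most $4\beta^{-1}\log(2+V/z)$ values of $s$. Reversing the order of the stages gives the same bound for (7). Hence

$$
J'\le1+\frac{96}\eta\log\Big(2+\frac{2n}{\eta^2}\Big)\le\frac{300}\eta\log\frac n\eta.\qquad∎
$$

**Lemma 6 (Compression).** Consider an admissible script with $S+J$ stages and value $\Phi$. Let $r$ be the norm of its output coefficients on the last $J$ stages, and let $0<\eta\le1/2$. These stages can be replaced by at most $300\eta^{-1}\log(n/\eta)$ stages so that:

1. the first $S$ stages and their output coefficients are unchanged;
2. the remaining output coefficients still have norm $r$;
3. the number of gradient evaluations does not increase;
4. the new script is admissible, and its value $\Phi'$ satisfies

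$$
\sqrt{\Phi'}\le\sqrt\Phi+3\eta r\sqrt{\frac L{2n}}.\tag{8}
$$

*Proof.* If $r=0$, delete the last $J$ stages. Otherwise number them $k=1,\dots,J$, and apply Lemma 5 with $\delta_{i,k}=a_{i,k}^2$ and $V=r^2$. New stage $s$ will replace the old stages in $\mathcal K_s=\{k_{s-1}+1,\dots,k_s\}$. Its output coefficients are

$$
a'_{i,s}=\Big(\sum_{k\in\mathcal K_s}\theta_ka_{i,k}^2\Big)^{1/2}.
$$

They have norm $r$ by (3). Fix an agent $i$. We specify its new instructions by describing its ideal run, in which it receives Gaussian vectors $g'_{j,s}$ for $j\ne i$.

**Synthetic messages.** Consider the intervals

$$
I_k=\big(B_i(k-1),B_i(k)\big],\qquad I_s'=\big(z+B_i'(k_{s-1}),\,z+B_i'(k_s)\big].
$$

In $L^2(\mathbb R)$, enlarged by auxiliary orthogonal directions, choose two orthonormal families $(u_{j,k})$ and $(u'_{j,s})$, indexed by $j\ne i$, such that

$$
\sum_{j\ne i}a_{j,k}u_{j,k}=\mathbf 1_{I_k},\qquad
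\sum_{j\ne i}a'_{j,s}u'_{j,s}=\sqrt{\omega_i}\,\mathbf 1_{I_s'}.\tag{9}
$$

To do so, note that in each equation the coefficient vector and the right side have the same norm. Extend the span of the right side to dimension $n-1$, using auxiliary directions that appear nowhere else. Then choose an orthonormal basis in which the right side has the prescribed coordinates.

By (4), $I_k$ and $I_s'$ are disjoint when $k<k_s$. Hence

$$
u_{j,k}\perp u'_{j',s}\quad\text{whenever }k<k_s.\tag{10}
$$

Extend $(u'_{j,s})$ to an orthonormal basis of the span of both families. Define a linear map $G$ by sending $u'_{j,s}$ to $g'_{j,s}$ and each additional basis vector to a new private Gaussian vector. This map sends orthonormal families to independent Gaussian vectors, and $\|G(u)\|\to\|u\|$ for every fixed $u$. In particular, the synthetic messages

$$
\tilde g_{j,k}=G(u_{j,k})
$$

have exactly the joint law of the vectors received in the old ideal run. They are also independent of the first $S$ stages and of the old private vectors.

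**New instructions.** In new stage $s$, the agent executes its old instructions for all $k\in\mathcal K_s$, using $\tilde g_{j,l}$ as the vector received from $j$ in old stage $l$. Only messages with $l<k_s$ are needed. By (10), these are linear combinations of private vectors and vectors received before new stage $s$, so they are available.

Let $w_k$ be the publication that the old instructions produce for stage $k$. The agent publishes

$$
w_s'=\frac1{a'_{i,s}}\sum_{k\in\mathcal K_s}\sqrt{\theta_k}\,a_{i,k}w_k,
$$

or a fresh Gaussian vector if $a'_{i,s}=0$. Every old gradient evaluation is performed once, and the agents still evaluate equally many gradients in each stage. Moreover, the new ideal run contains an exact copy of the old one.

**Admissibility.** By admissibility of that copy, the $w_s'$ are asymptotically orthonormal and asymptotically orthogonal to the vectors $q_e^i$ of the first $S$ stages. The $g'_{j,s}$ are independent of each other and of those stages. It remains to show that $\langle w_k,g'_{j,s}\rangle\approx0$ for all $k,j,s$.

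Decompose $u'_{j,s}$ into its projection onto the span of the family $(u_{j',l})$ and an orthogonal remainder. Applying $G$ writes $g'_{j,s}$ as a linear combination of synthetic messages plus a multiple of a Gaussian vector independent of the entire old run. The vector $w_k$ is asymptotically orthogonal to the first part by admissibility, and to the second by independence.

**Distortion.** Write $b=B_i(J)$ and $v_i=\sum_ka_{i,k}^2$. By (3) and (9), the two ideal outputs differ by

$$
X_i'-X_i=\sum_k(\sqrt{\theta_k}-1)a_{i,k}w_k+G\big(\sqrt{\omega_i}\,\mathbf 1_{(z,z+b]}-\mathbf 1_{(0,b]}\big).
$$

The first term has limiting norm at most $\eta\sqrt{v_i}$. The second has limiting norm at most $|\omega_i-1|\sqrt b+\sqrt{2z}$. Using (3) again,

$$
(\omega_i-1)b=\sum_k(\theta_k-1)b_{i,k}=-\sum_k(\theta_k-1)\delta_{i,k}.
$$

Thus $|\omega_i-1|b\le\eta\min\{b,v_i\}$, which implies $|\omega_i-1|\sqrt b\le\eta\sqrt{v_i}$. We conclude that

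$$
\lim\|X_i'-X_i\|\le2\eta\sqrt{v_i}+\frac{\eta r}{\sqrt n}.
$$

Since $\sum_iv_i=r^2$, the root mean square of these bounds over the agents is at most $3\eta r/\sqrt n$. Inequality (2) and Minkowski's inequality give (8). ∎

Compression nearly preserves the value, but it need not preserve stationarity. We therefore interleave it with descent and always test stationarity on a script that is already compressed.

**Proof of Theorem 1.** We first work along a fixed sequence of shapes with $m\to\infty$. Set

$$
K=\Big\lfloor\frac{8L\Delta}{\varepsilon^2}\Big\rfloor+1,\qquad
\Lambda=\lfloor\log_2K\rfloor+1,\qquad
\eta=\frac1{17\Lambda\sqrt N},\qquad
\zeta=\frac{\varepsilon^2}{8L\sqrt\Delta}.
$$

Let $o(k)$ be the largest power of two dividing $k$.

**Construction.** Let $\mathcal S_0$ be the empty script, with output zero and value $\Phi_0\le\Delta$. For $k=1,\dots,K$, proceed as follows.

1. If the limiting gradient norm of $\mathcal S_{k-1}$ is less than $\varepsilon$, stop.
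2. Otherwise, append a descent stage by Lemma 4.
3. Apply Lemma 6 to all stages that follow those of $\mathcal S_{k-o(k)}$. Call the result $\mathcal S_k$ and its value $\Phi_k$.

To see that the third step is well defined, put $k'=k-o(k)$. Every $j$ with $k'<j\le k$ satisfies $j-o(j)\ge k'$. The instructions of $\mathcal S_{k'}$ therefore remain an unchanged prefix throughout these iterations.

The output coefficients beyond this prefix start at zero. Each descent increases their norm by at most $\varepsilon/L$, and each intervening compression preserves it. Thus the compression in iteration $k$ has $r\le o(k)\varepsilon/L$. By (8), it increases the square root of the value by at most

$$
\frac{3\eta\varepsilon\,o(k)}{\sqrt{2Ln}}\le\frac{\zeta\,o(k)}\Lambda.
$$

**Termination.** Whenever the value is at most $\Delta$, Lemma 4 decreases its square root by at least $\varepsilon^2/(4L\sqrt\Delta)=2\zeta$. Also, $\sum_{j\le k}o(j)\le\Lambda k$ for $k\le K$, because each power of two contributes at most $k$ to the sum. Induction gives

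$$
\sqrt{\Phi_k}\le\sqrt\Delta-2k\zeta+\frac\zeta\Lambda\sum_{j\le k}o(j)\le\sqrt\Delta-k\zeta.
$$

The right side is negative for $k=K$. The construction must therefore stop at a script $\mathcal S_k$ with $k\le8L\Delta/\varepsilon^2$ and limiting gradient norm strictly below $\varepsilon$.

This script uses at most $k$ gradients per agent. It has one compressed block for each nonzero binary digit of $k$. Its number of stages is at most

$$
300\Lambda\eta^{-1}\log(n/\eta)\le C\sqrt N\log^3(L\Delta/\varepsilon^2),
$$

where we used $L\Delta/\varepsilon^2=nN\ge n\ge2$.

**Uniformity.** With probability tending to one, all private Gaussian vectors have norm at most two. On this event, the output is locally Lipschitz in the script's coefficients, uniformly in $m$. A sufficiently close script with rational coefficients therefore succeeds with probability tending to one along our subsequence.

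Enumerate the countably many rational scripts that obey the stated bounds on stages and gradients. Suppose that no finite list and no $m_0$ had the required property. For every $j$, there would be a dimension $m_j\ge j$ and shapes on which each of the first $j$ scripts succeeds with probability less than $1-\tau$. Applied to this sequence, the construction gives one rational script whose success probability tends to one along a subsequence. This is a contradiction.

**Rounds.** A stage with $g\ge1$ gradient evaluations takes at most $\lceil g/T\rceil-1+D$ rounds. Summing over the stages proves statement 1.

For statement 2, run all scripts in the finite list simultaneously. In one further stage, publish every local gradient at every candidate output, and select the candidate with the smallest average gradient norm $\|\nabla f\|$. ∎

## V. Lower Bounds

The first bound uses a tridiagonal chain, as in [20], [21]. Under Assumption 2 we cannot place such a chain across two agents by hand. We show that two independent random reflections generate one.

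**Proof of Theorem 2, statement 1.** Label the agents so that agents 1 and 2 are at distance $D$. Set

$$
\ell=\lfloor t/D\rfloor+1<\sqrt N/6,\qquad\alpha=\frac1{2\ell},\qquad h=\sqrt{\frac{4n\Delta}{L\alpha}}.
$$

Let $P$ project onto the first $\lfloor m/2\rfloor$ coordinates, and let $\mathbf e_m$ be the last coordinate vector. For a constant $\mu\in(0,1]$ chosen below, define

$$
\varphi_1(x)=\frac L4\Big(\|Px\|^2+\alpha(\langle\mathbf e_m,x\rangle-h)^2+\mu\|x\|^2\Big),\qquad
\varphi_2(x)=\frac L4\|Px\|^2.
$$

All other shapes are zero. Assumption 1 holds. With $R=I-2P$, $R_i=U_iRU_i^{\mathsf T}$ and $w_0=U_1\mathbf e_m$, we have

$$
\nabla f(x)=\frac L{2n}(Hx-\alpha hw_0),\qquad
H=(1+\mu)I-\frac{R_1+R_2}2+\alpha w_0w_0^{\mathsf T}\succeq\mu I.
$$

Let $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$. Define $w_k=R_{i(k)}w_{k-1}$ for $k\ge1$.

**Generating the answers.** Reveal $w_0$ to agent 1 at time zero. An oracle answer at $x$ is then determined by $R_ix$. For $i=1,2$, we maintain an $R_i$-invariant revealed subspace $\mathcal V_i$, initially $\operatorname{span}(w_0)$ and $\{0\}$, respectively.

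If a query lies in $\mathcal V_i$, nothing new is revealed. Otherwise let $v$ be its normalized component orthogonal to $\mathcal V_i$. Use Lemma 2 to generate $\hat v=U_i^{\mathsf T}v$. Since $\hat v$ is asymptotically Gaussian and $|\operatorname{tr}R|\le1$, we have $\langle R\hat v,\hat v\rangle\approx0$. By invariance, $R\hat v$ is orthogonal to $U_i^{\mathsf T}\mathcal V_i$.

Use Lemma 2 again to apply $U_i$ to the normalized component of $R\hat v$ orthogonal to $\hat v$. The result $v'$ satisfies $R_iv\approx v'\approx g$ for a fresh Gaussian vector $g$. Add $v$ and $v'$ to $\mathcal V_i$, which remains invariant.

Assign the Gaussian vectors to query slots in advance. Each slot $\sigma$ has an owner and a time, namely its phase, and we write $v_\sigma,v'_\sigma,g_\sigma$ for its vectors. Put $v_\sigma=v'_\sigma=0$ if it reveals nothing. The vector $w_0$ has a separate slot, owned by agent 1 at time zero. After the algorithm ends, generate $w_1,\dots,w_{\ell+1}$ by additional queries, whose slots have time $\infty$.

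**Propagation.** We claim that, for $k\le\ell+1$,

$$
w_k\approx\sum_\sigma c_{k,\sigma}g_\sigma,\tag{11}
$$

with bounded random coefficients, where the sum is over slots owned by $i(k)$ with time at least $kD$.

This holds for $k=0$. Assume it for $k$, and let $j=i(k+1)$. After the additional query, $w_k\in\mathcal V_j$. By (11), $w_k$ is asymptotically orthogonal to every $v'_\sigma$ owned by $j$, and also to $w_0$ if $j=1$. Therefore

$$
w_{k+1}=R_jw_k\approx\sum_{\sigma\text{ owned by }j}\langle w_k,v_\sigma\rangle g_\sigma.
$$

If $\sigma$ has time $s<(k+1)D$, then $v_\sigma$ depends on the other agent's slots only through time $s-D<kD$. It is independent of the Gaussian vectors in (11), so its coefficient tends to zero. This proves the claim.

By (11), chain vectors of opposite parity are asymptotically orthogonal. For $k<l$ of equal parity, canceling reflections gives $\langle w_k,w_l\rangle=\langle w_0,w_{l-k}\rangle\approx0$. Thus $w_0,\dots,w_{\ell+1}$ are asymptotically orthonormal.

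Since $\ell D>t$, the output $x$ is independent of the Gaussian vectors that represent $w_\ell$ and $w_{\ell+1}$. On the success event, $H\succeq\mu I$ bounds $\|x\|$ independently of $m$. On this event, consequently,

$$
\langle x,w_\ell\rangle\approx0,\qquad\langle x,w_{\ell+1}\rangle\approx0.\tag{12}
$$

**A test vector.** Using $R_i^2=I$ and $R_1w_0=w_0$, we obtain

$$
Hw_0=\Big(\frac12+\mu+\alpha\Big)w_0-\frac{w_1}2,\qquad
Hw_k\approx(1+\mu)w_k-\frac{w_{k-1}+w_{k+1}}2\quad(1\le k\le\ell).
$$

Define $y_0=1$, $y_1=1+2\alpha+2\mu$, and $y_{k+1}=2(1+\mu)y_k-y_{k-1}$. At $\mu=0$, this gives $y_k=1+k/\ell$. Fix $\mu>0$ small enough that $|y_k|\le3$ for all $k\le\ell$.

The vector $y=\sum_{k=0}^\ell y_kw_k$ has limiting norm at most $3\sqrt{2\ell}$. By the recurrence, $Hy$ is asymptotically a fixed combination of $w_\ell$ and $w_{\ell+1}$. On the success event, (12) gives $\langle y,\nabla f(x)\rangle\approx-L\alpha h/(2n)$. Up to an error that vanishes in probability,

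$$
\|\nabla f(x)\|\ge\frac{L\alpha h}{6n\sqrt{2\ell}}=\frac{\sqrt{L\Delta/n}}{6\ell}>\varepsilon.
$$

The success probability must therefore tend to zero. ∎

**Proof of Theorem 2, statement 2.** We use the following result, established in the proof of [11, Theorem 2]. There is an absolute constant $c_0>0$ such that, for all $L,\Delta',\varepsilon'>0$ and all sufficiently large $m$, some $L$-smooth function $\varphi$ with $\varphi(0)-\inf\varphi\le\Delta'$ has this property. For Haar $U$ and any randomized algorithm querying $\varphi(U^{\mathsf T}\cdot)$, with probability at least $1/2$ the first $\lfloor c_0L\Delta'/\varepsilon'^2\rfloor$ queried points all have gradient norm greater than $\varepsilon'$.

Take $\Delta'=n\Delta$ and $\varepsilon'=n\varepsilon$. Give agent 1 the shape $\varphi-\inf\varphi$, and give the other agents the zero shape. The network makes at most $(t+1)T$ queries to $f_1$, and we count its output as one more. Since $L\Delta'/\varepsilon'^2=N$, the claim follows. ∎

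## VI. Conclusions

For smooth nonnegative losses in independent random orientations, local updates reduce the exponent of non-convex communication complexity from two to one. The optimal number of rounds is $\tilde\Theta(D\sqrt{L\Delta/n}/\varepsilon)$ on every connected graph, and a tuned method attains it with the gradient count of gradient descent.

The result concerns the best possible use of local updates, and it does not assert this rate for LU-GT. It is a large-dimension statement, and the compactness argument gives no explicit $m_0$. The version that does not know the shapes has the same round complexity, but its local work and number of vectors per message are only shown to be independent of $m$. It remains open to remove the logarithms, to close the factor $n$ between the computation terms in Remark 1, and to treat losses that share an unknown signal.
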